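# Minimax-Optimal Translation Synchronization via Corrected Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the smallest error achievable in translation synchronization when the measurements contain gross errors. The noise is a Gaussian plus a self-decomposable variable, so it may be biased and far from log-concave. We prove that on every observation graph, a polynomial-time algorithm attains the minimax risk within a factor $1+\epsilon$. On lattices, for noise with exponential tails, we identify the sharp constant of the long-range error and attain it within a factor $1+\epsilon$ in time $O(n\log n)$. We also prove that the posterior, a disordered gradient model with a generally non-convex potential, converges to a Gaussian free field. None of these results requires the gross errors to be rare or small.

## 1 Introduction

The input to translation synchronization is a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ nodes and $m$ oriented edges, together with measurements
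$$t=\nabla x^\star+\xi,\qquad (\nabla x)_{(i,j)}=x_i-x_j .$$
The errors $\xi_e$ are independent with a known density $f$. We want to estimate $x^\star$ up to a global shift.

Least squares is optimal for Gaussian noise but is sensitive to gross errors. Huang, Liang, Bajaj and Huang [1] showed that a non-convex method, truncated least squares, tolerates a majority of biased outliers on the complete graph. Their applications involve sparse graphs, and this raises two questions. What is the least error achievable on a given graph? Can an efficient algorithm achieve it?

The optimal estimator is Pitman's. It is the mean of the distribution
$$\pi_t(dx)\propto\prod_{e\in\mathcal E} f\big(t_e-(\nabla x)_e\big)\,dx,\qquad \sum_i x_i=0. \tag{1}$$
With gross errors, (1) is a high-dimensional distribution that need not be log-concave. Neither its mean nor its fluctuations are accessible by convexity arguments.

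We treat gross errors that are *self-decomposable*. Roughly, this means that errors arrive at every scale, and that larger scales are no more frequent than smaller ones. We obtain two results.

- **Every graph (Theorem 3.1).** For each fixed $\epsilon>0$, a polynomial-time algorithm achieves $1+\epsilon$ times the minimax value of $\mathbb E|\nabla(\hat x-x^\star)|^2$. The same holds with $\nabla$ replaced by any design matrix.
- **Lattices (Theorem 3.2).** At large scales the noise acts as Gaussian noise with an effective covariance matrix $M$, and (1) converges to a Gaussian free field. In the plane, the minimax risk for $x_u-x_v$ is $(\pi^{-1}\sqrt{\det M}+o(1))\log|u-v|$.

Both algorithms subtract a nonlinear correction from $t$ and then solve a least squares problem. Both proofs rest on an inequality about a single edge (Lemma 3.1).

### 1.1 Related Work

Guarantees for robust synchronization mostly concern exact recovery or the identification of corrupted edges [1, 2, 3]. The error of least squares is given by effective resistance [4], and related bounds hold for pairwise comparisons with a log-concave likelihood [5]. Abbe et al. [6] study when synchronization on grids is possible. These works do not determine the optimal risk under non-log-concave noise.

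For non-log-concave linear models, exact risks are known for random dense designs [7, 8]. Message passing attains them for some laws and fails for others [9]. El Alaoui and Montanari [10] show that local algorithms are near-optimal on amenable graphs, given side information. To our knowledge, Theorem 3.1 is the first approximation scheme for the minimax risk that holds for every design and for a non-perturbative class of non-log-concave laws.

Gaussian free field limits are classical for uniformly convex gradient models [11]. For non-convex potentials they are known in special classes and perturbative regimes [12, 13, 14]. Those results do not include the quenched disorder $t$ in (1).

Several tools come from elsewhere. Our leave-one-out features follow the cavity method [15], and our potential argument is an energy increment as in [16]. The identity behind Lemma 3.1 is of de Bruijn type. The semigroup and Stein operator in Appendix C are the standard ones for self-decomposable laws [17]. Proposition C.1 is modeled on Varadhan's decomposition for non-gradient systems [18].

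### 1.2 Notation

Let $P$ be the orthogonal projection onto the range of $\nabla$. Set $Q=\mathrm{Id}-P$, $p_e=P_{ee}$ and $q_e=1-p_e$, so that $\sum_ep_e=n-1$. The least squares residual is $Y=Qt=Q\xi$. The coordinate vector of edge $e$ is $\delta_e$.

The score is $\psi=-f'/f$, and $\psi_e=\psi(\xi_e)$. We write $\|\cdot\|_p$ for $L^p$ norms. For random vectors, $\langle U,V\rangle=\mathbb E\sum_eU_eV_e$ and $\|U\|^2=\langle U,U\rangle$. Constants $c,C$ never depend on the graph.

Put $\xi^*=\mathbb E[\xi|Y]$ and $\psi^*=\mathbb E[\psi|Y]$. We use the classical fact that in a location model, Pitman's estimator is minimax for every quadratic loss [19]. Hence
$$\mathcal R^*:=\inf_{\hat x}\sup_{x^\star}\mathbb E|\nabla(\hat x-x^\star)|^2=\|\xi-\xi^*\|^2 .$$
If $\tilde\xi$ is a function of $Y$, least squares applied to $t-\tilde\xi$ has risk
$$\|P(\xi-\tilde\xi)\|^2=\mathcal R^*+\|P(\tilde\xi-\xi^*)\|^2. \tag{2}$$

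## 2 Algorithm

By (2), it suffices to approximate $\xi^*$. The exact conditional means satisfy $Q\xi^*=Y$ and $P\psi^*=0$. The algorithm keeps a short list of features for each edge and predicts $\xi_e$ and $\psi_e$ from them. It then builds new features from the failure of these two equations.

Edges with $q_e=0$ receive the prediction $0$. This is exact, and we ignore them from now on. For the other edges define
$$r_e=Y_e/q_e,\qquad Y^{e,y}=Y+(y-r_e)Q\delta_e .$$
The leave-one-out residual has the form $r_e=\xi_e+w_e$. Neither $w_e$ nor $Y^{e,y}$ depends on $\xi_e$.

---

**Algorithm 1** CavitySync($A$)

1. Let $S_e$ be the empty string for every edge.

**repeat** $A^{25}$ times

2. On simulated noise, fit regressions $\tilde\xi_e,\tilde\psi_e$ of $\xi_e,\psi_e$ on $(r_e,S_e)$.
3. Define the maps $\Psi^1(Y)=Y-Q\tilde\xi(Y)$ and $\Psi^2(Y)=-P\tilde\psi(Y)$.
4. Draw $s\sim U[-A,A]$ and $y\sim U[-A^8,A^8]$. Append to each $S_e$ the two bits $\mathbf 1\{\Psi^i_e(Y^{e,y})>s\sqrt{p_e}\}$, $i=1,2$, regarded as functions of $Y$.

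**end**

5. Fit $\tilde\xi$ once more.

**Output:** $\operatorname{argmin}_x|t-\tilde\xi(Qt)-\nabla x|^2$.

---

Let $\mathcal A_e=\sigma(r_e,S_e)$, $\hat\xi_e=\mathbb E[\xi_e|\mathcal A_e]$ and $\hat\psi_e=\mathbb E[\psi_e|\mathcal A_e]$. We count arithmetic operations, samples from $f$ and evaluations of $\psi$ at unit cost.

**Proposition 2.1** *Under condition (N1) below, Step 2 can be implemented so that $\|\tilde\xi-\hat\xi\|^2+\|\tilde\psi-\hat\psi\|^2\le1/A$, averaged over the simulation. The total running time is then $m^{\mathrm{poly}(A)}$.*

*Proof:* See Appendix B.1. □

On lattices the correction can be taken local, which gives a much faster algorithm. We describe it in Section 3.3.

## 3 Analysis

We introduce the noise model and the basic inequality in Section 3.1. We then treat arbitrary graphs in Section 3.2 and lattices in Section 3.3.

### 3.1 Self-Decomposable Noise Model

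After subtracting its mean, each error has the law of $\sigma\gamma+\zeta$. Here $\sigma>0$, $\gamma$ is standard Gaussian, and $\zeta$ is independent of $\gamma$ with
$$\log\mathbb Ee^{i\omega\zeta}=\int(e^{i\omega z}-1-i\omega z)\frac{k(z)}{|z|}\,dz .$$
The function $k\ge0$ is non-increasing in $|z|$ on each half-line, which characterizes self-decomposable laws [20]. It is the rate of gross errors per unit of logarithmic size. We use two regularity conditions.

- **(N1)** $\int|z|^3k<\infty$ and $\int_{k>0}k^2/|k'|<\infty$.
- **(N2)** $\int k<\infty$, and for some $\lambda>0$, $e^{\lambda|z|}k(z)$ is non-increasing in $|z|$ on each half-line.

Condition (N2) implies (N1), because it gives $|k'|\ge\lambda k$.

**Remark 3.1** *A multiscale version of the biased outliers in [1] is $\sum_je^{-s_j}U_j$. Here $U_j\sim U[-b_1,b_2]$, and the $s_j$ form a Poisson process of any rate $\mu$ on $(0,\infty)$. After centering, this satisfies (N2). If $\mu<1$ and $\sigma$ is small, then $\sup f\ge c\sigma^{\mu-1}$ while the variance stays of order one, so $f$ is not log-concave. Condition (N1) also allows power tails, such as $k(z)=\mu(1+|z|)^{-5}$.*

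Fix an edge $e$, and let $\theta_z\xi=\xi+z\delta_e$. A $\sigma$-field is *$e$-invariant* if every $\theta_z$ preserves it. Both $\sigma(Y)$ and $\mathcal A_e$ are $e$-invariant. For $\mathcal A_e$, the reason is that $\theta_z$ shifts $r_e$ and fixes $S_e$.

**Lemma 3.1** *Assume (N1). Let $\mathcal A\subset\mathcal B$ be $e$-invariant, and set*
$$\alpha=\mathbb E[\xi_e|\mathcal B]-\mathbb E[\xi_e|\mathcal A],\qquad\beta=\mathbb E[\psi_e|\mathcal B]-\mathbb E[\psi_e|\mathcal A].$$
*Then $\|\alpha\|_1^2+\|\beta\|_2^2\le C\,\mathbb E[\alpha\beta]$.*

*Proof:* See Appendix A. □

To see how the lemma is used, suppose that $Q\hat\xi=Y$ and $P\hat\psi=0$. Then $\xi^*-\hat\xi$ is a gradient and $\psi^*-\hat\psi$ is a circulation, so they are orthogonal. The lemma forces both to vanish. Thus the two equations have no spurious solution of this form.

### 3.2 Arbitrary Graphs

**Theorem 3.1** *Assume (N1). For every $\epsilon\in(0,1)$ there is $A=\mathrm{poly}(1/\epsilon)$ such that, for every connected graph and every $x^\star$, CavitySync runs in time $m^{\mathrm{poly}(1/\epsilon)}$ and satisfies*
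$$\mathbb E|\nabla(\hat x-x^\star)|^2\le(1+\epsilon)\,\mathcal R^*.$$
*The same holds when $\nabla$ is any matrix with $m\geq2$ rows and rank $n-1\ge1$.*

*Proof:* See Appendix B.2. □

### 3.3 Lattices

Let $d\ge2$. The edges of $\mathbb Z^d$ are pairs $(v,i)$, with $(\nabla x)_{(v,i)}=x_{v+\mathbf e_i}-x_v$. Translation by $v$ is denoted $\tau_v$. A function of $\xi$ is *local* if it depends on finitely many edges. For local mean-zero functions in $L^2$, put
$$\langle\!\langle F,G\rangle\!\rangle=\sum_v\mathbb E[F\,\tau_vG],\qquad \|F\|_H^2=\langle\!\langle F,F\rangle\!\rangle .$$
Write $\xi_i,\psi_i$ for the variables on edge $(0,i)$.

An *observable* is a mean-zero $L^2$ function of finitely many signed sums of $\xi$ around unit squares. These sums can be computed from $t$. The effective covariance is defined by
$$u^TMu=\inf_{O\text{ observable}}\Big\|\sum_iu_i\xi_i-O\Big\|_H^2 .$$
For a smooth bounded local function $F$ with bounded derivatives, let
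$$\mathcal NF=\sum_e(\nabla\mathbf 1_0)_e\,(\psi_eF-\partial_eF),$$
where $\mathbf 1_v$ is the indicator of node $v$.

Now take $\mathcal G=(\mathbb Z/L\mathbb Z)^d$. For a nonzero frequency $\kappa\in\frac{2\pi}L\mathbb Z^d\cap(-\pi,\pi]^d$, let $x(\kappa)=L^{-d/2}\sum_ve^{-i\kappa\cdot v}x_v$. Let $\mathcal R_L(\kappa)$ be the minimax mean squared error for $x^\star(\kappa)$.

**Theorem 3.2** *Assume (N2).*

*(a) The matrix $M$ is positive definite, and its inverse is a homogenized Fisher information:*
$$u^TM^{-1}u=\inf_F\Big\|\sum_iu_i\psi_i+\mathcal NF\Big\|_H^2 .$$

*(b) Uniformly in $L$, $\ \mathcal R_L(\kappa)\,\kappa^TM^{-1}\kappa\to1$ as $\kappa\to0$. For $d=2$, the minimax risk for $x^\star_u-x^\star_v$ is*
$$\big(\pi^{-1}\sqrt{\det M}+o(1)\big)\log|u-v|$$
*as the torus distance $|u-v|$ tends to infinity.*

*(c) For each $\epsilon>0$, one estimator with running time $O_\epsilon(n\log n)$ attains all the asymptotics in (b) within a factor $1+\epsilon$.*

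*(d) Let $g$ be a real mean-zero trigonometric polynomial on the unit torus. Under $\pi_t$, the law of $L^{-1-d/2}\sum_vg(v/L)x_v$, centered at its mean, converges weakly in probability to*
$$N\Big(0,\ \sum_{j\ne0}\frac{|\hat g(j)|^2}{4\pi^2\,j^TM^{-1}j}\Big).$$

*Proof:* See Appendix C. □

The estimator in (c) subtracts $\tau_vO_i$ from $t_{(v,i)}$, where the observables $O_i$ depend only on $f$, $d$ and $\epsilon$. It then solves least squares with weight matrix $M^{-1}$ by the fast Fourier transform.

## 4 Conclusions and Future Work

For the self-decomposable noise considered here, non-convexity does not separate statistical from polynomial-time accuracy on any graph. On lattices, one local correction followed by least squares is asymptotically optimal.

The results have limits. The noise law must be known, the exponent in Theorem 3.1 is large, and Theorem 3.2 gives no rate of convergence. The two-level uniform mixture of [1] is not self-decomposable and is not covered. Some restriction on $f$ is to be expected in Theorem 3.1, in view of [9]. It remains open whether that theorem holds separately for each pair of nodes.

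## References

[1] X. Huang, Z. Liang, C. Bajaj, Q. Huang. Translation synchronization via truncated least squares. NIPS, 2017.

[2] G. Lerman, Y. Shi. Robust group synchronization via cycle-edge message passing. arXiv:1912.11347.

[3] S. Li, Y. Shi, G. Lerman. Efficient detection of long consistent cycles and its application to distributed synchronization. arXiv:2407.04260.

[4] P. Barooah, J. Hespanha. Estimation on graphs from relative measurements. IEEE Control Syst. Mag., 2007.

[5] J. Hendrickx, A. Olshevsky, V. Saligrama. Graph resistance and learning from pairwise comparisons. arXiv:1902.00141.

[6] E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava. Group synchronization on grids. arXiv:1706.08561.

[7] G. Reeves, H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. IEEE Trans. Inf. Theory, 2019.

[8] J. Barbier, N. Macris, M. Dia, F. Krzakala. Mutual information and optimality of approximate message-passing in random linear estimation. IEEE Trans. Inf. Theory, 2020.

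[9] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, L. Zdeborová. Statistical-physics-based reconstruction in compressed sensing. Phys. Rev. X, 2012.

[10] A. El Alaoui, A. Montanari. On the computational tractability of statistical estimation on amenable graphs. Probab. Theory Relat. Fields, 2021.

[11] A. Naddaf, T. Spencer. On homogenization and scaling limit of some gradient perturbations of a massless free field. Comm. Math. Phys., 1997.

[12] M. Biskup, H. Spohn. Scaling limit for a class of gradient fields with nonconvex potentials. Ann. Probab., 2011.

[13] S. Adams, A. Koller. Characterising the infinite volume scaling limit of gradient models with non-convex energy. arXiv:2306.12226.

[14] S. Buchholz, C. Cotar, F. Schweiger. Gradient Gibbs measures with non-convex potentials and the universality class of the Gaussian free field. arXiv:2608.14526.

[15] M. Opper, O. Winther. Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling. Phys. Rev. E, 2001.

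[16] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

[17] B. Arras, C. Houdré. *On Stein's Method for Infinitely Divisible Laws with Finite First Moment.* Springer, 2019.

[18] C. Kipnis, C. Landim. *Scaling Limits of Interacting Particle Systems.* Springer, 1999.

[19] J. Kiefer. Invariance, minimax sequential estimation, and continuous time processes. Ann. Math. Statist., 1957.

[20] K. Sato. *Lévy Processes and Infinitely Divisible Distributions.* Cambridge, 1999.

## A Proof of Lemma 3.1

Let $\ell_z=f(\xi_e-z)/f(\xi_e)$, so that $\mathbb E[F\circ\theta_z]=\mathbb E[\ell_zF]$. The Gaussian component gives
$$\psi_e=\mathbb E[\gamma_e|\xi_e]/\sigma,\qquad \ell_z=\mathbb E\big[e^{z\gamma_e/\sigma-z^2/2\sigma^2}\big|\xi_e\big]. \tag{3}$$
We also have the following identity in $L^1$:
$$\xi_e=\sigma^2\psi_e+\int\operatorname{sgn}(z)k(z)(\ell_z-1)\,dz. \tag{4}$$
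To check it, multiply by $e^{i\omega\xi_e}$, take expectations, and compare with the derivative of the characteristic function.

Denote conditional expectation by a superscript, and put $D_{\mathcal A}(z)=\mathbb E[\ell_z\log\ell_z^{\mathcal A}]$. Since $\mathcal A$ is invariant, composing two shifts gives
$$\ell^{\mathcal A}_{z+h}=\ell^{\mathcal A}_h\cdot(\ell^{\mathcal A}_z\circ\theta_{-h}). \tag{5}$$
Hence $D_{\mathcal A}(z+h)-D_{\mathcal A}(z)=\mathbb E[\ell_{z+h}\log\ell_h^{\mathcal A}]$. By (3) and Jensen's inequality,
$$h\psi_e^{\mathcal A}-h^2/2\sigma^2\le\log\ell_h^{\mathcal A}\le\ell_h^{\mathcal A}-1 .$$
Both bounds equal $h\psi_e^{\mathcal A}+o(h)$ in $L^2$. Therefore
$$D_{\mathcal A}'(z)=\mathbb E[(\ell_z-1)\psi_e^{\mathcal A}]. \tag{6}$$

Moreover, $\mathbb E|(\ell_z-1)\psi_e^{\mathcal A}|\le C|z|$. For $|z|\le1$ this follows from Cauchy–Schwarz. For $|z|>1$ it follows from the entropy inequality and (3):
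$$|z|\,\mathbb E[\ell_z|\psi_e^{\mathcal A}|]\le\mathbb E[\ell_z\log\ell_z]+\log\mathbb Ee^{|z\psi_e^{\mathcal A}|}\le z^2/\sigma^2+\log2 .$$

Since $k$ is monotone, it is the tail function of a *positive* measure $\rho$ on each half-line, and $\rho\ge|k'|\,dz$. Multiply (4) by $\psi_e^{\mathcal A}$, and apply (6) and Fubini:
$$\mathbb E[\xi_e^{\mathcal A}\psi_e^{\mathcal A}]=\sigma^2\|\psi_e^{\mathcal A}\|_2^2+\int D_{\mathcal A}\,d\rho .$$
Subtracting this from the same identity for $\mathcal B$ yields
$$\mathbb E[\alpha\beta]=\sigma^2\|\beta\|_2^2+\int(D_{\mathcal B}-D_{\mathcal A})\,d\rho .$$

The integrand is the relative entropy between the densities $\ell_z^{\mathcal B}$ and $\ell_z^{\mathcal A}$. By Pinsker's inequality it is at least $\frac12\|\ell_z^{\mathcal B}-\ell_z^{\mathcal A}\|_1^2$. This proves the bound on $\beta$. Finally, (4) and Cauchy–Schwarz give
$$\|\alpha\|_1\le\sigma^2\|\beta\|_2+\Big(\int_{k>0}\frac{k^2}{|k'|}\Big)^{1/2}\big(2\,\mathbb E[\alpha\beta]\big)^{1/2}.\qquad\square$$

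## B Analysis on Arbitrary Graphs

The vector $P\gamma$ is independent of $(Y,\zeta)$. Together with (3), this gives
$$P\psi^*=0,\qquad\|\psi^*_e\|_2\le\sqrt{q_e}/\sigma,\qquad\mathcal R^*\ge\sigma^2(n-1).$$
In Lemma 3.1, whenever $\mathcal B\subset\sigma(Y)$, we have $\|\beta\|_2\le\|\psi_e^*\|_2$. Hence in that case
$$\|\alpha\|_1+\|\beta\|_1\le Cq_e^{1/4}. \tag{7}$$

For $g\in\{\mathrm{id},\psi\}$, the regression of $g(\xi_e)$ at $(r_e,S_e)=(r,b)$ is $N_b(r)/d_b(r)$, where
$$N_b(r)=\mathbb E[\mathbf 1_{S_e=b}\,(gf)(r-w_e)],\qquad d_b(r)=\mathbb E[\mathbf 1_{S_e=b}\,f(r-w_e)]. \tag{8}$$

### B.1 Proof of Proposition 2.1

We use a histogram. For each value of $S_e$, divide $[-1/\delta,1/\delta]$ into intervals of length $\delta$, and add one cell for the complement.

*Bias.* The regression function is bounded in $L^4$, so it suffices to bound its $L^1$ distance from its cell averages by a power of $\delta$. If $q_e\le\delta$, this follows from (7) with trivial $\mathcal A$. Otherwise $\mathbb Er_e^2\le C/\delta$, so the outer cells have probability $O(\delta)$.

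For the inner cells, let $\bar N,\bar d$ be the averages of $N,d$ over the intervals. By (8), $\sum_b\int(|N_b'|+|d_b'|)\le C$. So these averages are within $C\delta$ of $N,d$ in $L^1$. Now
$$|N/d-\bar N/\bar d|\,d\le|N-\bar N|+|\bar N/\bar d|\,|d-\bar d| .$$
Cells with $|\bar N/\bar d|\le\delta^{-1/2}$ contribute $O(\sqrt\delta)$. The remaining cells have probability $O(\delta)$ and contribute the same order.

*Variance.* Use $N_0$ simulations and clip the responses at $N_0^{1/4}$. The empirical cell means then have mean squared error at most $CN_0^{-1/2}$ times the number of cells. Each $S_e$ has at most $2A^{25}$ bits, so $N_0=m^{\mathrm{poly}(A)}$ suffices.

*Time.* Evaluating the features of one round takes $m+1$ evaluations of the previous round. Over $A^{25}$ rounds the cost is $m^{\mathrm{poly}(A)}$. □

### B.2 Proof of Theorem 3.1

Fix a round and condition on the algorithm's earlier random choices. For a function $g$, write $R^g_e=g(\xi_e)-\mathbb E[g(\xi_e)|\mathcal A_e]$.

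**Lemma B.1** *For $g\in\{\mathrm{id},\psi,\psi'\}$, we have $\|R_e^g\|_3\le C\sqrt{p_e}$.*

*Proof:* Let $\xi_e'$ be a conditionally independent copy of $\xi_e$ given $\mathcal A_e$. Since $Y_e$ is $\mathcal A_e$-measurable,
$$\|\xi_e-\xi'_e\|_4\le2\|(P\xi)_e\|_4\le C\sqrt{p_e}.$$
This settles $g=\mathrm{id}$. For the other two functions, use
$$|g(x)-g(x')|\le|x-x'|\big(g^\sharp(x)+g^\sharp(x')\big),\qquad g^\sharp=|g|+|g'|+\int_{-1}^1|g''(\cdot+z)|\,dz .$$
Each $f^{(j)}/f$ is a conditional expectation of a polynomial in $\gamma$. So all derivatives of $\psi$ have finite moments, and by (3) so does $g^\sharp$. Apply Hölder's inequality. □

The next lemma shows that if a vector field correlates with the residuals, then one bit per edge captures part of that correlation.

**Lemma B.2** *Let $R=R^g$ with $g\in\{\mathrm{id},\psi\}$. Let $\Psi$ be a function of $Y$, possibly with independent randomness. Suppose that $\|\Psi\|^2\le Cn$ and $\langle\Psi,R\rangle\ge\tau n$, where $0<\tau\le1$. Let $\mathcal A_e'$ be obtained by appending the bit of Step 4 for $\Psi$. If $A\ge C'\tau^{-3}$, then on average*
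$$\sum_e\big\|\mathbb E[R_e|\mathcal A'_e]\big\|_2^2\ge nA^{-24}.$$

*Proof:* Write $\chi_e(y)=\mathbf 1\{\Psi_e(Y^{e,y})>s\sqrt{p_e}\}$. Expectations below include $s$.

*Clipping.* By Lemma B.1 and Hölder's inequality, clipping each $\Psi_e$ at $\pm A\sqrt{p_e}$ changes $\langle\Psi,R\rangle$ by at most
$$CA^{-1/3}\sum_ep_e^{1/3}(\mathbb E\Psi_e^2)^{2/3}\le\tau n/2 .$$
The clipped value is the average over $s$ of $A\sqrt{p_e}\,(2\chi_e(r_e)-1)$. Since $\mathbb ER_e=0$, we get
$$\sum_e\sqrt{p_e}\,\mathbb E[R_e\chi_e(r_e)]\ge\tau n/(4A). \tag{9}$$

*Large residuals.* The event $|r_e|>A^8$ contributes at most $C\sqrt{p_e}A^{-2}$ to $\mathbb E[R_e\chi_e(r_e)]$. If $q_e\ge A^{-8}$, the event has probability $O(A^{-8})$, and we use Lemma B.1. Otherwise $p_e\ge1/2$, and (7) gives $\|\mathbb E[R_e|Y]\|_1\le CA^{-2}$.

*Regularity in $r_e$.* Hold the other edges fixed. Let $\varrho_e(y)$ be $f(y-w_e)$ times the value of $R_e$ at $r_e=y$. Differentiating (8) gives
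$$\varrho_e'=f\cdot\big(R_e^{g'}-\psi_eR_e+\mathbb E[\psi_eR_e|\mathcal A_e]\big).$$
Thus $\mathbb E\int|\varrho_e'|\le C\sqrt{p_e}$. Take $h=A^{-2}$. Since $\chi_e(y)$ does not depend on $\xi_e$,
$$\frac1h\int_{-A^8}^{A^8}\mathbb E\big[R_e\chi_e(y)\mathbf 1_{y<r_e<y+h}\big]dy\ \ge\ \int_{-A^8}^{A^8}\mathbb E[\varrho_e(y)\chi_e(y)]\,dy-Ch\sqrt{p_e}.$$
The last integral equals $\mathbb E[R_e\chi_e(r_e)\mathbf 1_{|r_e|\le A^8}]$.

Combine these bounds with (9). For $y$ drawn as in Step 4, we obtain
$$\sum_e\sqrt{p_e}\,\mathbb E\big[R_e\chi_e(y)\mathbf 1_{y<r_e<y+h}\big]\ge\frac h{2A^8}\Big(\frac{\tau n}{4A}-\frac{Cn}{A^2}\Big)\ge nA^{-12}.$$
The factor multiplying $R_e$ inside the expectation is $\mathcal A_e'$-measurable and bounded by one. Cauchy–Schwarz and $\sum_e p_e\le n$ finish the proof. □

**Completing the proof.** Put $\alpha=\xi^*-\hat\xi$ and $\beta=\psi^*-\hat\psi$. By Lemma B.1, both have norm $O(\sqrt n)$. Lemma 3.1 and the inequality $\|\alpha_e\|_2^2\le\|\alpha_e\|_1^{1/2}\|\alpha_e\|_3^{3/2}$ give
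$$\|\alpha\|^2\le C\langle\alpha,\beta\rangle^{1/4}n^{3/4}.$$
Also,
$$\langle\alpha,\beta\rangle=\langle Q\alpha,\beta\rangle+\langle\alpha,P\beta\rangle\le C\sqrt n\,(\|Q\alpha\|+\|P\beta\|).$$

Suppose that $\|\alpha\|^2\ge\epsilon n$. Then $\|Q\alpha\|^2$ or $\|P\beta\|^2$ is at least $c\epsilon^8n$. Now $Q\alpha=Y-Q\hat\xi$ and $P\beta=-P\hat\psi$ are functions of $Y$, so
$$\langle Q\alpha,R^{\mathrm{id}}\rangle=\|Q\alpha\|^2,\qquad\langle P\beta,R^\psi\rangle=\|P\beta\|^2 .$$
By Proposition 2.1, $\Psi^1$ and $\Psi^2$ are within $A^{-1/2}$ of these two vectors. Hence Lemma B.2 applies to one of them, with $\tau=c\epsilon^8$ and $A=\lceil C\epsilon^{-24}\rceil$.

The potential $\|R^{\mathrm{id}}\|^2+\|R^\psi\|^2$ starts below $Cn$ and never increases. In each round with $\|\alpha\|^2\ge\epsilon n$, it drops by at least $nA^{-24}$ in expectation. The quantity $\|\alpha\|^2$ never increases either. So after $A^{25}$ rounds, $\|\alpha\|^2\ge\epsilon n$ has probability at most $C/A$.

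By (2), the risk is at most $\mathcal R^*+C\epsilon n\le(1+C\epsilon)\mathcal R^*$. Rescale $\epsilon$. The proof used only that $P$ is an orthogonal projection of rank $n-1$. □

## C Proof of Theorem 3.2

We first work on $\mathbb Z^d$. Let $H$ be the Hilbert space completion under $\|\cdot\|_H$, and let $\mathcal O\subset H$ be the closure of the observables. The main step is the following.

**Proposition C.1** *The orthogonal complement of $\mathcal O$ is the closed span of $\psi_1,\dots,\psi_d$ and the functions $\mathcal NF$.*

An observable is unchanged when we add a multiple of $\nabla\mathbf 1_v$ to $\xi$. It is also unchanged when we add a constant to all edges in one direction. Integration by parts therefore shows that $\psi_i$ and $\mathcal NF$ are orthogonal to $\mathcal O$. Sections C.1–C.3 prove the converse.

### C.1 Invariant functions are functions of the curl

Let $\mathcal F$ be the $\sigma$-field generated by $\operatorname{curl}\xi$, the sums around unit squares. Let $\mathcal W\supset\mathcal F$ consist of the events invariant under all moves $\xi\mapsto\xi+s\nabla\mathbf 1_v$. Both are taken modulo null sets, and both are $e$-invariant for every $e$.

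We use the stationary Helmholtz decomposition: a stationary, mean-zero, divergence-free $L^2$ edge field is an $L^2$ limit of fields $\operatorname{curl}^*w$, with $w$ stationary and local. Indeed, subtract its projection onto such fields. The remainder is curl-free and divergence-free, so its components are harmonic. By stationarity and ergodicity they are constant, hence zero.

In particular, such a field is orthogonal to stationary curl-free fields. If it is $\mathcal F$-measurable, the same argument in $L^2(\mathcal F)$ lets us take $w$ to consist of observables.

**Lemma C.1** $\mathcal W=\mathcal F$.

*Proof:* The field $\alpha=\mathbb E[\xi|\mathcal W]-\mathbb E[\xi|\mathcal F]$ is curl-free. The field $\beta=\mathbb E[\psi|\mathcal W]-\mathbb E[\psi|\mathcal F]$ has mean zero, and is divergence-free by integration by parts. So $\sum_i\mathbb E[\alpha_{(0,i)}\beta_{(0,i)}]=0$, and Lemma 3.1 gives $\beta=0$.

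By (6), $D_{\mathcal W}=D_{\mathcal F}$, so $\ell_z^{\mathcal W}=\ell_z^{\mathcal F}$ for every edge and every $z$. Composing shifts as in (5), the density on $\mathcal W$ of any finitely supported shift is $\mathcal F$-measurable.

Let $G$ be bounded and $\mathcal W$-measurable with $\mathbb E[G|\mathcal F]=0$. Then $\mathbb EG(\xi+h)=0$ for all finitely supported $h$. The characteristic function of $f$ has no zeros, so translates of $f^{\otimes\Lambda}$ span a dense subspace of $L^1$ by Wiener's Tauberian theorem. Hence $\mathbb E[G|\xi_\Lambda]=0$ for every finite $\Lambda$, and $G=0$. □

### C.2 A semigroup that preserves observables

For $s>0$ put $a=e^{-s}$. There is an independent variable $\eta$ such that $a\xi_e+\eta$ has the law of $\xi_e$. It has Gaussian variance $\sigma^2(1-a^2)$ and Lévy density $\nu(z)=(k(z)-k(z/a))/|z|$. Define
$$K_sg(x)=\mathbb Eg(ax+\eta),$$
$$\mathcal Sg(x)=-xg(x)+\sigma^2g'(x)+\int\operatorname{sgn}(z)k(z)\big(g(x+z)-g(x)\big)dz .$$
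By (4), $\mathcal Sg$ has mean zero. Direct computation on $g=e^{i\omega x}$ gives
$$\partial K_s=e^{-s}K_s\partial,\qquad\tfrac d{ds}K_s=\mathcal S\partial K_s . \tag{10}$$

**Lemma C.2** *The operators $\partial K_s$ and $\mathcal SK_s$ are bounded on $L^2(f)$. On mean-zero functions, $K_s$ has norm $\vartheta_s<1$.*

*Proof:* Constants may depend on $s$. Let $h=K_sg$. The Gaussian part of $\eta$ gives $|h'|^2\le CK_s(g^2)$, which bounds $\partial K_s$.

Under (N2), $\xi_e=\sigma\gamma+\sum_jz_j+\mathrm{const}$, where the $z_j$ form a Poisson process of intensity $k(z)/|z|$. Put $\Gamma=\sum_j|z_j|$ and $\delta=\lambda(1-a)/2$. We claim that
$$\mathbb E[e^{\delta\Gamma}h(\xi_e)^2]\le C\|g\|_2^2 . \tag{11}$$

Tilting by $e^{\delta\Gamma}$ replaces $k$ by $e^{\delta|z|}k$. Call the resulting variable $\xi'$. Let $b(z)=e^{\delta|z|/a}$, and let $\eta'$ be $\eta$ with its Poisson intensity changed to
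$$\nu'(z)=\big(k(z)-b(z)k(z/a)\big)/|z| .$$
Condition (N2) gives $k(z)\ge b(z)^2k(z/a)$. So $\nu'\ge0$ and
$$(\nu-\nu')^2/\nu'\le(\delta/a)\,k(z/a).$$
The likelihood ratio of the two Poisson processes has second moment $\exp\int(\nu-\nu')^2/\nu'<\infty$. Hence $h(x)^2\le C\,\mathbb Eg(ax+\eta')^2$. Since $a\xi'+\eta'$ has density $f$, (11) follows.

Gaussian integration by parts gives $\|\gamma h\|_2^2\le2\|h\|_2^2+4\sigma^2\|h'\|_2^2$. With (11), this bounds $\|xh\|_2$. Mecke's formula gives
$$\int k(z)\,\mathbb Eh(\xi_e+z)^2dz=\mathbb E[\Gamma h(\xi_e)^2].$$
With $\int k<\infty$, this bounds the integral term of $\mathcal Sh$.

The bounds on $h'$ and $xh$ make $K_s$ compact, so its norm on mean-zero functions is attained. Equality in Jensen's inequality would force $g$ to be constant. Thus $\vartheta_s<1$. □

### C.3 Proof of Proposition C.1

By the Hoeffding decomposition, an element of $H$ is a translation-covariant family $X=(X_S)$ indexed by finite nonempty edge sets. Each $X_S$ depends only on $\xi_S$ and has mean zero in each of these variables. The squared norm is $\sum\|X_S\|_2^2$, with one $S$ from each translation class.

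Put $X_\Lambda=\sum_{S\subset\Lambda}X_S$. Then $\langle\!\langle X,G\rangle\!\rangle=\mathbb E[X_\Lambda G]$ whenever $G$ depends only on $\xi_\Lambda$.

Let $T_s$ apply $K_s$ in every variable. It is a strongly continuous contraction semigroup on $H$, and it tends to zero as $s\to\infty$ by Lemma C.2. For $X\in H$ and a stationary $L^2$ edge field $J$, define
$$(\mathbf D_sX)_e=\sum_{S\ni e}\partial_eT_sX_S,\qquad \mathbf S_sJ=\sum_{i=1}^d\mathcal S_{(0,i)}T_sJ_{(0,i)}\in H.$$
Here $\mathcal S_e$ acts in the variable $\xi_e$, and $\mathbf S_s$ is first defined on local fields.

Both maps are bounded. The terms of $(\mathbf D_sX)_e$ are orthogonal, with norms at most $C\vartheta_s^{|S|-1}\|X_S\|_2$. The $S$-component of $\mathbf S_sJ$ has squared norm at most
$$C|S|\vartheta_s^{2|S|-2}\sum_{e\in S}\big(\|(J_e)_S\|_2^2+\|(J_e)_{S\setminus e}\|_2^2\big).$$
In both cases, sum over $S$ and use $\sup_jj\vartheta_s^{2j-2}<\infty$.

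By (10), for $0<2\varepsilon<s'$,
$$T_{s'}X-T_{2\varepsilon}X=e^{-\varepsilon}\int_{2\varepsilon}^{s'}\mathbf S_\varepsilon\mathbf D_{s-\varepsilon}X\,ds. \tag{12}$$
This holds first for local trigonometric polynomials, and then on all of $H$ by boundedness.

Now let $X$ be orthogonal to every $\psi_i$ and every $\mathcal NF$, and let $J=\mathbf D_sX$. If $\Lambda$ contains the edges at $v$, then $X_\Lambda$ has zero distributional derivative in direction $\nabla\mathbf 1_v$. So it is invariant in that direction. The same is true of $T_sX_\Lambda$, because $T_s$ scales all edges equally and adds independent noise.

Letting $\Lambda$ grow, we find that $J$ is divergence-free and $\mathcal W$-measurable. By Lemma C.1 it is $\mathcal F$-measurable. Its mean is $\mathbb EJ_{(0,i)}=e^{-s}\langle\!\langle X,\psi_i\rangle\!\rangle=0$. Thus $J$ is a limit of fields $\operatorname{curl}^*w$ with $w$ observable.

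For such a field, group the terms of $\mathbf S_\varepsilon\operatorname{curl}^*w$ by unit squares. Each group has the form
$$\sum_{e\in\square}\pm\,\mathcal S_eT_\varepsilon w_\square .$$
The function $T_\varepsilon w_\square$ depends on finitely many curls, and so do its derivatives and shifts. The multiplication terms add up to $-(\operatorname{curl}\xi)_\square\,T_\varepsilon w_\square$. Each group is therefore an observable, and so $\mathbf S_\varepsilon J\in\mathcal O$.

By (12), $T_{s'}X-T_{2\varepsilon}X\in\mathcal O$. Let $s'\to\infty$ and then $\varepsilon\to0$ to conclude that $X\in\mathcal O$. □

### C.4 Completing the proof

**Part (a).** Let $Z_i$ be the projection of $\xi_i$ onto $\mathcal O^\perp$. Then $M_{ij}=\langle\!\langle Z_i,Z_j\rangle\!\rangle$. Integration by parts gives
$$\langle\!\langle Z_i,\psi_j\rangle\!\rangle=\delta_{ij},\qquad\langle\!\langle Z_i,\mathcal NF\rangle\!\rangle=0 . \tag{13}$$
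So the $Z_i$ are linearly independent, and $M$ is positive definite.

By Proposition C.1, $(M^{-1}Z)_i$ is a limit of functions $\sum_jc_j\psi_j+\mathcal NF$. By (13), the coefficients satisfy $c_j\to\delta_{ij}$. Hence for every $\epsilon>0$ there are local functions $W_i=\psi_i+\mathcal NF_i$ and observables $O_i$ with
$$\|W_i-(M^{-1}Z)_i\|_H\le\epsilon,\qquad\|\xi_i-O_i-Z_i\|_H\le\epsilon . \tag{14}$$
This shows that the infimum in (a) is at most $u^TM^{-1}u$. For the reverse inequality, pair with $u^TM^{-1}Z$ and apply (13) and Cauchy–Schwarz.

**Parts (b) and (c).** On a sufficiently large torus, put $F(\kappa)=L^{-d/2}\sum_ve^{-i\kappa\cdot v}\tau_vF$ for a local mean-zero $F$. Finite-range dependence gives
$$\mathbb E\big[F(\kappa)\overline{G(\kappa)}\big]=\langle\!\langle F,G\rangle\!\rangle+O(|\kappa|). \tag{15}$$
Let $\omega_j=e^{i\kappa_j}-1$ and $\Delta=\omega^*M^{-1}\omega$, so that $\Delta\sim\kappa^TM^{-1}\kappa$. The estimator described after Theorem 3.2 has error
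$$E(\kappa)=\Delta^{-1}\omega^*M^{-1}(\xi-O)(\kappa).$$
By (14) and (15), for small $\kappa$,
$$\Delta\|E(\kappa)\|_2^2=1+O(\epsilon),\qquad\|E(\kappa)-\Delta^{-1}\omega^*W(\kappa)\|_2\le C\epsilon\Delta^{-1/2}. \tag{16}$$

The variable $\omega^*W(\kappa)$ has the form $\sum_e(\psi_eV_e-\partial_eV_e)$, where $V(\xi)$ is a lattice gradient. For its $\psi$ part, $V$ is the gradient of $L^{-d/2}e^{-i\kappa\cdot v}$. Since $Y$ is constant in gradient directions, integration by parts gives $\mathbb E[\omega^*W(\kappa)|Y]=0$.

Pitman's estimator has error $E(\kappa)-\mathbb E[E(\kappa)|Y]$. By (16), this is within $C\epsilon\Delta^{-1/2}$ of $E(\kappa)$ in $L^2$. As $\epsilon$ is arbitrary, this proves (b) and (c) for Fourier modes.

Both error fields are translation invariant, so distinct modes are uncorrelated. Frequencies bounded away from zero contribute a bounded amount to the risk for $x_u-x_v$. The planar statements now follow from the standard Green's function estimate
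$$L^{-2}\sum_{\kappa\ne0}\frac{|e^{i\kappa\cdot u}-e^{i\kappa\cdot v}|^2}{\kappa^TM^{-1}\kappa}=\frac{\sqrt{\det M}}\pi\log|u-v|+O(1).$$

**Part (d).** The centered posterior is the conditional law, given $Y$, of minus Pitman's error. By (16), the statistic in (d) is within $O(\epsilon)$ in $L^2$ of a real variable
$$U=\sum_e(\psi_eV_e-\partial_eV_e).$$
Here $V$ is a lattice gradient, and each $L^{d/2}V_e$ is a local function with uniformly bounded range, values and derivatives. The variance $\mathbb EU^2$ is within $O(\epsilon)+o(1)$ of the variance claimed.

Let $\Xi=\sum_eV_e\partial_eU$. Integration by parts gives $\mathbb E\Xi=\mathbb EU^2$, and finite-range dependence gives $\operatorname{Var}\Xi=O_\epsilon(L^{-d})$. For $|G|\le1$, set $\varphi(s)=\mathbb E[e^{isU}G(Y)]$. One more integration by parts yields
$$\varphi'(s)=-s\,\mathbb E[\Xi e^{isU}G(Y)]=-s\,(\mathbb EU^2)\,\varphi(s)+O_\epsilon(|s|L^{-d/2}),$$
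uniformly in $G$. Hence
$$\big\|\mathbb E[e^{isU}|Y]-e^{-s^2\mathbb EU^2/2}\big\|_1\to0\qquad\text{as }L\to\infty .$$
Letting $\epsilon\to0$ proves (d). □
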